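\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Dual certificates in non-negative Gaussian super-resolution:
the worst-case weight error is exponential in the number of sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual approach to non-negative Gaussian super-resolution locates
$K$ sources at the maximisers of a dual certificate and then fits their
weights by least squares. We determine how strongly this procedure can
amplify a small error in the dual variable, assuming that the
certificate has locally bounded coefficients and curvature bounded away
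from zero at the sources. For any $M$ samples, the amplification is at
most $Me^{CK}$. We then construct examples, with one non-uniformly
placed sample per source, in which it is at least $e^{cK}$, although
the sources are uniformly separated on the scale of the kernel, the
certificate is unique and has uniform quadratic growth, and the
locations are recovered stably. For a kernel of width $\sigma$ on the
unit interval and polynomially many samples, the worst case is therefore
$e^{\Theta(1/\sigma)}$, once the two bounds on the certificate are
fixed weakly enough to admit these examples.
\end{abstract}

\section{Problem setup}

Non-negative super-resolution is the recovery of a measure
\begin{equation*}
  x=\sum_{k=1}^K a_k\delta_{t_k},\qquad a_k>0,\quad 0<t_1<\dots<t_K<1,
\end{equation*}
on $I=[0,1]$ from samples of a blurred copy of it. We take the kernel
$\phi(t)=e^{-t^2/\sigma^2}$ with $0<\sigma\le1$, and sample locations
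$s_1,\dots,s_M$. The data are $\mathbf y=\Phi\mathbf a$, where
$\Phi_{jk}=\phi(t_k-s_j)$. One looks for the non-negative measure of
least mass which explains $\mathbf y$. The dual of this program is
\begin{equation}
  \max_{\lambda\in\mathbb R^M}\ \mathbf y^T\lambda
  \quad\text{subject to}\quad
  q_\lambda(t):=\sum_{j=1}^M\lambda_j\phi(t-s_j)\le1,\quad t\in I.
  \label{eq:dual}
\end{equation}
Write $T=\{t_1,\dots,t_K\}$. The function $q=q_{\lambda^*}$ is a
\emph{dual certificate} if $q=1$ on $T$ and $q<1$ on $I\setminus T$.
In that case $\lambda^*$ solves \eqref{eq:dual}.

A numerical solver returns only an approximation $\lambda$ of
$\lambda^*$. The estimate $\tilde t_k$ is the local maximiser of
$q_\lambda$, viewed as a function on $\mathbb R$, which lies near $t_k$.
The weights are estimated by
\begin{equation}
  \tilde{\mathbf a}=\operatorname*{argmin}_{\mathbf b\in\mathbb R^K}
  \|\tilde\Phi\mathbf b-\mathbf y\|_2,
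  \qquad \tilde\Phi_{jk}=\phi(\tilde t_k-s_j).
  \label{eq:ls}
\end{equation}

Chr\'etien, Thompson and Toader \cite{ctt} analysed both steps. Their
bound on $|\tilde t_k-t_k|$ involves the certificate only through the
size of $\lambda^*$ and the curvature $q''(t_k)$. Their bound on the
weights is, to first order,
\begin{equation}
  \|\tilde{\mathbf a}-\mathbf a\|_2\le
  \frac{4e^{4/\sigma^2}\sqrt M\,\|\mathbf a\|_2}
       {\sigma^2\,\sigma_{\min}(\Phi)}\,
  \|\tilde{\mathbf t}-\mathbf t\|_2 .
  \label{eq:old}
\end{equation}
The extended version \cite{ctt2} removes $e^{4/\sigma^2}$ from this
first-order term, but keeps it in the restriction on the size of the
perturbation. In both versions $\sigma_{\min}(\Phi)$ remains an
unestimated parameter. It is natural to hope that a good certificate
controls the weights as it controls the locations, with at most a
polynomial loss in $K$ and $1/\sigma$.

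Other stability results do not decide this. The theory of
non-degenerate certificates \cite{duvalpeyre} treats a fixed
configuration as the noise tends to zero. Bernstein and
Fernandez-Granda \cite{bernstein} bound the effect of noise on each
weight with a factor $O(\sqrt K)$, but they need well separated sources
and two samples near each. The Gaussian stability estimates of
\cite{eftekhari} also use a pair of samples near each source. With one
sample per source, Baranov, Belov and Gr\"ochenig \cite{bbg}
characterise stable Gaussian interpolation when the sources form an
infinite lattice: the samples must be separated, and their
displacements from the lattice must be bounded and, on average,
uniformly less than half a spacing. This suggests making $\Phi$
ill-conditioned by shifting the samples. That freedom is not available
here. If $M=K$ and a certificate exists, then the sources determine the
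samples (Lemma~\ref{lem:quad}).

In this paper, we show that the size and curvature of the certificate
imply $\sigma_{\min}(\Phi)\ge e^{-CK}$, and that an exponential loss
does occur, both in $\sigma_{\min}(\Phi)$ and in the actual error of
\eqref{eq:ls}.

\section{Worst-case error in the weights as $\lambda$ is perturbed}

This section states an upper bound and an example which attains it up
to the constant in the exponent. We measure dual vectors in the norm
\begin{equation*}
  \|v\|_{\loc}=\sup_{t\in\mathbb R}\sum_{j:\,|s_j-t|\le\sigma}|v_j|
  \ \le\ \sqrt M\,\|v\|_2 ,
\end{equation*}
and call the certificate \emph{$(\Lambda,\kappa)$-regular} if
\begin{equation*}
  \|\lambda^*\|_{\loc}\le\Lambda,\qquad
  q''(t_k)\le-\kappa/\sigma^2\quad(k=1,\dots,K).
\end{equation*}
A set is $\Delta$-separated if its points are at least $\Delta$ apart.

\begin{theorem}
\textbf{(Upper bound from the certificate alone)}
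For all $\Lambda,\kappa>0$ there are $\rho,\delta,C>0$, depending only
on $\Lambda$ and $\kappa$, with the following property. If $q$ is a
$(\Lambda,\kappa)$-regular certificate, for any sample locations, then
\begin{equation*}
  K\le C/\sigma,\qquad \sigma_{\min}(\Phi)\ge e^{-CK}.
\end{equation*}
If moreover $\|\lambda-\lambda^*\|_{\loc}\le\delta$, then $q_\lambda$
has exactly one local maximiser $\tilde t_k$ within $\rho\sigma$ of each
$t_k$, the matrix $\tilde\Phi$ has rank $K$, and
\begin{align}
  |\tilde t_k-t_k|&\le C\sigma\,\|\lambda-\lambda^*\|_{\loc},
  \label{eq:loc}\\
  \|\tilde{\mathbf a}-\mathbf a\|_2&\le
  \sqrt M\,e^{CK}\,\|\mathbf a\|_2\,\|\lambda-\lambda^*\|_{\loc}.
  \label{eq:upper}
\end{align}
\label{thm:upper}
\end{theorem}

Estimate \eqref{eq:loc} is a localised form of \cite[Theorem 1]{ctt}.
The new assertions are the bound on $\sigma_{\min}(\Phi)$ and
\eqref{eq:upper}. They replace $e^{4/\sigma^2}/\sigma_{\min}(\Phi)$ by
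$e^{O(1/\sigma)}$, with no higher-order term, on a ball whose radius
does not depend on $K$, $M$ or $\sigma$. Our main result is that the
remaining exponential cannot be removed.

\begin{theorem}
\textbf{(Exponential loss with a regular certificate)}
There are absolute constants $c,C,K_0,\Lambda_0,\kappa_0>0$ such that,
for every $K\ge K_0$ and $0<\sigma\le1/(3K)$, there are $K$ source
locations and $M=K$ sample locations in $(0,1)$ with the following
properties, for every choice of positive weights $\mathbf a$.
\begin{enumerate}
\item[(i)] The sources are $c\sigma$-separated, so are the samples, and
$|s_k-t_k|\le C\sigma$ for all $k$.
\item[(ii)] The measure $x$ is the unique primal solution, and
\eqref{eq:dual} has a unique solution $\lambda^*$. It defines a
$(\Lambda_0,\kappa_0)$-regular certificate, with $c\le\lambda_j^*\le1$ and
\begin{equation*}
  1-q(t)\ge c\min\{1,\dist(t,T)^2/\sigma^2\},\qquad t\in\mathbb R.
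\end{equation*}
\item[(iii)] $\sigma_{\min}(\Phi)\le e^{-cK}$.
\item[(iv)] There is a vector $u$ with $\|u\|_2=1$ such that, for
$\lambda=\lambda^*+\eta u$ and all $0<\eta\le c$,
\begin{equation*}
  \max_k|\tilde t_k-t_k|\le C\sigma\eta,
  \qquad\text{but}\qquad
  \|\tilde{\mathbf a}-\mathbf a\|_2\ge
  a_{\min}\,\min\{\tfrac12,\ e^{cK}\eta\},
\end{equation*}
where $a_{\min}=\min_ka_k$.
\end{enumerate}
\label{thm:lower}
\end{theorem}

Thus a dual error of size $e^{-cK}$ leaves the locations exponentially
accurate and yet causes an error of half the smallest weight. Now fix
$\Lambda\ge\Lambda_0$ and $\kappa\le\kappa_0$, and consider all
$(\Lambda,\kappa)$-regular certificates with $M\le\sigma^{-p}$, for a
fixed $p\ge1$. Taking $K=\lfloor1/(3\sigma)\rfloor$ and equal weights,
we see that the worst ratio of
$\|\tilde{\mathbf a}-\mathbf a\|_2/\|\mathbf a\|_2$ to
$\|\lambda-\lambda^*\|_2$, for small dual errors, is
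$e^{\Theta(1/\sigma)}$ as $\sigma\to0$.

Part (iii) also limits recovery from noisy data by any method. If $v$
is a unit right singular vector for $\sigma_{\min}(\Phi)$, the positive
weights $\mathbf a$ and $\mathbf a+\frac12a_{\min}v$ have the same
certificate, and their data differ by at most $a_{\min}e^{-cK}$.

The example has two limitations. Its constants are independent of $K$
and $\sigma$, but they come partly from compactness and we do not
evaluate them. It also uses one sample per source, placed
non-uniformly, so it gives no lower bound for equispaced or uniformly
oversampled designs.

The idea of the construction is as follows. With $M=K$, the samples
must be the nodes of a generalised Gaussian quadrature rule determined
by $T$. We take $T$ to be a fine lattice with a small periodic
modulation, of size $\varepsilon$, which has no reflection symmetry. A
sum of Gaussians centred on $T$ which vanishes at the samples then has
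exponentially decaying coefficients. The rate of decay first appears at
order $\varepsilon^3$, and we compute its leading coefficient exactly.
The effect resembles the ill-conditioning of Toeplitz matrices whose
symbol has non-zero winding number \cite{trefethen}.

\section{Proofs}

Throughout the proofs we measure length in units of $\sigma$, so that
$\phi(t)=e^{-t^2}$ and $\phi*\pi^{-1/2}=1$. The constants $c$ and $C$ may
change from line to line. Zeros are real and are counted with
multiplicity. We use the following classical facts.

\begin{lemma}
\textbf{(Counting zeros)}
Let $s_1<\dots<s_m$.
\begin{enumerate}
\item[(a)] A non-zero function $\sum_j(c_j+d_jt)\phi(t-s_j)$ has at
most $2m-1$ zeros.
\item[(b)] A non-zero function $\sum_jc_j\phi(t-s_j)$ has at most $m-1$
zeros. If it has $m-1$, then the $c_j$ are non-zero and alternate in
sign, and near $-\infty$ the function has the sign of $c_1$.
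\item[(c)] If $w$ is bounded and positive, and $m_+$ of the $c_j$ are
positive, then $\phi*w-\sum_jc_j\phi(\cdot-s_j)$ has at most $2m_+$ zeros.
\end{enumerate}
\label{lem:zeros}
\end{lemma}

\begin{IEEEproof}
After multiplication by $e^{t^2}$, parts (a) and (b) are the standard
zero bound and Descartes' rule for exponential sums
\cite[Part V, Ch.~1]{polya}. The function in (c) becomes
$F(t)=\int e^{2ts-s^2}\,d\mu(s)$, with $\mu=w\,ds-\sum_jc_j\delta_{s_j}$.
For $p(s)=\prod_{c_j>0}(s-s_j)^2$, the measure $p\mu$ is non-negative
and non-zero, so $p(\frac12\frac{d}{dt})F>0$. By Rolle's theorem, each
of the $2m_+$ linear factors removes at most one zero.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:upper}}

Constants in this subsection depend only on $\Lambda$ and $\kappa$.
Summing over unit intervals gives an absolute constant $C_0$ with
\begin{equation}
  \|q_v^{(i)}\|_\infty\le C_0\|v\|_{\loc},\qquad 0\le i\le3.
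  \label{eq:der}
\end{equation}
Put $\rho=\min\{1,\kappa/(4C_0\Lambda)\}$. Then $q''\le-\kappa/2$ within
$2\rho$ of each $t_k$. Since $q'(t_k)=0$, the sources are more than
$2\rho$ apart, which gives $K\le C/\sigma$. Also,
\begin{equation}
  q'(t_k-\rho)\ge\kappa\rho/2,\qquad q'(t_k+\rho)\le-\kappa\rho/2.
  \label{eq:slopes}
\end{equation}
A sum of $m$ Gaussians has at most $m$ local maxima. The next lemma
localises this familiar fact. It does not use the value of $q$ at the
maxima.

\begin{lemma}
\textbf{(Matching sources to samples)}
Suppose that $\|\lambda^*\|_{\loc}\le\Lambda$, and that $q'(t_k)=0$ and
$q''(t_k)\le-\kappa$ at points $t_1<\dots<t_K$. Then there are
$\zeta$-separated samples $\hat s_1<\dots<\hat s_K$ with
$|\hat s_k-t_k|\le D$, where $\zeta,D>0$ depend only on $\Lambda,\kappa$.
Moreover, $\sigma_{\min}(\Phi)\ge e^{-CK}$.
\label{lem:match}
\end{lemma}

\begin{IEEEproof}
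Let $\zeta\le1$, and choose a maximal $\zeta$-separated subset $\hat S$
of the samples. Move each term of $q$ to a centre in $\hat S$ within
distance $\zeta$. The resulting sum $\hat q$ has coefficients of local
norm at most $2\Lambda$, and $\|\hat q'-q'\|_\infty\le C\zeta$.

For a non-empty set $A\subset T$, let $\hat S_A$ consist of the points
of $\hat S$ within $D$ of $A$, and let $\hat q_A$ be the part of $\hat q$
centred on $\hat S_A$. Within distance $1$ of $A$ we have
$|\hat q_A'-q'|\le C(\zeta+e^{-D})$. Fix $\zeta$ and $D$ so that this is
less than $\kappa\rho/2$. By \eqref{eq:slopes}, $\hat q_A'$ changes sign
at least $2|A|-1$ times, so Lemma~\ref{lem:zeros}(a) gives
$|\hat S_A|\ge|A|$. By Hall's marriage theorem, the sources can be
assigned distinct points of $\hat S$ within distance $D$. Sorting these
points does not increase the largest distance.

Let $\hat\Phi=[\phi(t_k-\hat s_l)]_{l,k=1}^K$. The Karlin--McGregor
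formula \cite{km} states that
\begin{equation*}
  \det\hat\Phi=\mathbb P(E)\prod_{k=1}^K\phi(t_k-\hat s_k),
\end{equation*}
where $E$ is the event that $K$ independent Brownian bridges of
duration $1/2$, from $t_k$ to $\hat s_k$, never meet. This event occurs
if each bridge stays within $\min\{\rho,\zeta\}/3$ of the straight line
between its endpoints. Hence $\det\hat\Phi\ge c^K$. Both sets of points
are separated, so the row and column sums of $\hat\Phi$ are bounded and
$\|\hat\Phi\|_2\le C$. Therefore
\begin{equation*}
  \sigma_{\min}(\Phi)\ge\sigma_{\min}(\hat\Phi)
  \ge\det\hat\Phi\,/\,\|\hat\Phi\|_2^{K-1}\ge e^{-CK}.
\end{equation*}
\end{IEEEproof}

Now take $\delta=\min\{\Lambda,\kappa\rho/(4C_0)\}$. By \eqref{eq:der}
and \eqref{eq:slopes}, on $[t_k-\rho,t_k+\rho]$ we have
$q_\lambda''\le-\kappa/4$, and $q_\lambda'$ changes sign. This gives a
unique $\tilde t_k$ with $|\tilde t_k-t_k|\le4|q_\lambda'(t_k)|/\kappa$,
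and \eqref{eq:loc} follows. Lemma~\ref{lem:match} applies to $q_\lambda$
at the points $\tilde t_k$, with parameters $(2\Lambda,\kappa/4)$, so
$\sigma_{\min}(\tilde\Phi)\ge e^{-CK}$. Finally,
\begin{equation*}
  \tilde{\mathbf a}-\mathbf a
  =\tilde\Phi^\dagger(\Phi-\tilde\Phi)\mathbf a,
  \qquad
  \|\Phi-\tilde\Phi\|_F\le\sqrt{MK}\,\max_k|\tilde t_k-t_k|,
\end{equation*}
which proves \eqref{eq:upper}.

\subsection{Proof of Theorem \ref{thm:lower}}

We first show that every separated set of sources has a regular
certificate with $K$ samples. We then choose the sources so that $\Phi$
is nearly singular, and finally pass from $\sigma_{\min}(\Phi)$ to the
error in the weights.

\begin{lemma}
\textbf{(The certificate with $K$ samples)}
For any $t_1<\dots<t_K$ there is exactly one sum of $K$ Gaussians,
$q=\sum_j\lambda_j^*\phi(\cdot-s_j)$ with $s_1<\dots<s_K$, such that
$q(t_k)=1$ and $q'(t_k)=0$ for all $k$. It satisfies
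$0<\lambda_j^*\le1$, and $q<1$ on $\mathbb R\setminus T$. If $T$ is
$\Delta$-separated then, with constants depending only on $\Delta$,
\begin{align}
  1-q(t)&\ge c\min\{1,\dist(t,T)^2\},&&t\in\mathbb R,
  \label{eq:growth}\\
  |v_j|&\le C\lambda_j^*\max_k\big(|q_v(t_k)|+|q_v'(t_k)|\big),
  &&v\in\mathbb R^K.
  \label{eq:hermite}
\end{align}
Consequently $\lambda_j^*\ge c$ and the samples are $c$-separated.
\label{lem:quad}
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:zeros}(a), the $2K$ functions
$s\mapsto\phi(t_k-s)$ and $s\mapsto\phi'(t_k-s)$ form a Chebyshev
system. Regard them as a curve in $\mathbb R^{2K}$. We need a measure
with $K$ atoms which has the same moment vector as $\pi^{-1/2}ds$. Every
non-zero linear functional which is non-negative on the curve is
positive at this vector. The vector is therefore interior to the convex
cone generated by the curve, and hence to the cone generated by a
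compact piece of it. For a Chebyshev system of $2K$ functions on a
compact interval, each interior point of the moment cone is represented
by a positive measure with $K$ atoms. This is the lower principal
representation, or generalised Gaussian quadrature \cite[Ch.~II]{ks}.
So $q$ exists, with $\lambda^*>0$.

The difference of two solutions has at most $2K$ terms and at least
$2K$ zeros, so it vanishes. By Lemma~\ref{lem:zeros}(c), $1-q$ has double
zeros on $T$ and no others. It tends to $1$ at infinity, so $q<1$ off
$T$, and $\lambda_j^*\le q(s_j)\le1$.

For the uniform estimates we use an interpolation fact. On a
$\Delta$-separated set, any data $|d_{k,i}|\le1$, $i=0,1,2$, can be
written as $(\phi*w)^{(i)}(t_k)=d_{k,i}$ with $\|w\|_\infty\le C$. To see
this, fix real Schwartz functions $\chi_0,\chi_1,\chi_2$ with compactly
supported Fourier transforms and $\chi_i^{(l)}(0)=\delta_{il}$ for
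$0\le i,l\le2$. Seek the interpolant as
$\sum_{k,i}e_{k,i}\chi_i(\Omega(t-t_k))$. Divide the equations for the
$l$-th derivative by $\Omega^l$. For $\Omega$ large in terms of $\Delta$,
the resulting matrix is within $1/2$ of the identity on $\ell_\infty$,
so $|e_{k,i}|\le2$. Dividing Fourier transforms gives
$\chi_i(\Omega\,\cdot)=\phi*w_i$ with $w_i$ Schwartz. Thus
$w=\sum e_{k,i}w_i(\cdot-t_k)$ is bounded as required.

Let $H=\phi*w$, where $\|w\|_\infty\le1/2<\pi^{-1/2}$ and $H=H'=0$ on $T$.
For $0\le\theta\le1$, Lemma~\ref{lem:zeros}(c) shows that $1-q-\theta H$
has no zero off $T$. By continuity in $\theta$, we get $1-q\ge H$. First
choose $H$ with $H''=c$ on $T$. Since $H'''$ is bounded, this gives
\eqref{eq:growth} when $\dist(t,T)\le r_0$, for some
$r_0=r_0(\Delta)>0$. For any other $t$, interpolate on $T\cup\{t\}$ with
$H(t)=c$. This proves \eqref{eq:growth}.

If the maximum in \eqref{eq:hermite} is at most a small constant, there
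is $w$ with $\|w\|_\infty\le1/2$ such that $\phi*w-q_v$ has double zeros
on $T$. Then both functions
\begin{equation*}
  \phi*(\pi^{-1/2}\pm w)-q_{\lambda^*\pm v}
\end{equation*}
have at least $2K$ zeros. By Lemma~\ref{lem:zeros}(c),
$\lambda_j^*\pm v_j>0$ for every $j$. Homogeneity gives
\eqref{eq:hermite}. The last two claims follow by taking $v=e_j$ and
$v=e_j-e_{j+1}$, where the $e_j$ are the coordinate vectors.
\end{IEEEproof}

We write $s_j(T)$ for these samples. We will not compute them, but will
bound them by comparison. Arguments which move one zero at a time, as
below, are standard for Chebyshev and Descartes systems \cite{ks,be}.

\begin{lemma}
\textbf{(Two comparisons)}
\begin{enumerate}
\item[(a)] Let $q^0=\sum_{j=1}^K\ell_j\phi(\cdot-p_j)$, with $\ell_j>0$
and $p_1<\dots<p_K$. Let $t_1<t_{3/2}<t_2<\dots<t_K<t_{K+1/2}$ satisfy
$t_{k+1/2}\le t_k+2$ and $q^0(t_k)>1>q^0(t_{k+1/2})$ for $k=1,\dots,K$.
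Then $s_j(T)>p_j-2$ for all $j$.
\item[(b)] Let $f=\sum_{k=1}^Kv_k\phi(\cdot-t_k)$ vanish at
$z_1<\dots<z_{K-1}$, and let $\bar f=\sum_{k=1}^K\bar v_k\phi(\cdot-t_k)$
vanish at $\bar z_1<\dots<\bar z_{K-1}$. If $v_1=\bar v_1=1$ and
$z_j\le\bar z_j$ for all $j$, then $|\bar v_k|\le|v_k|$ for all $k$.
\end{enumerate}
\label{lem:compare}
\end{lemma}

\begin{IEEEproof}
(a) Suppose that the difference of two positive sums of $K$ Gaussians
has $2K-1$ zeros and is positive near $-\infty$. By
Lemma~\ref{lem:zeros}(b), their centres interlace, starting with a centre
of the first sum. We apply this twice.

First move one source $t_k$ to the right, to $\bar t_k$, preserving the
order. Let $q$ and $\bar q$ be the two certificates. Then $q-\bar q$ has
$K-1$ double zeros, is positive at $t_k$, and is negative at $\bar t_k$.
This accounts for all its $2K-1$ possible zeros, so it is positive near
$-\infty$. Hence every sample moves to the right. Moving the sources
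one at a time, starting from the last, shows that $s_j(T)$ is
non-decreasing in $T$ for the coordinatewise order.

Next, $q^0-1$ has $2K$ sign changes, so its zeros are simple by
Lemma~\ref{lem:zeros}(c). Let $T^0$ consist of its zeros
$t_k^0\in(t_k,t_{k+1/2})$, and let $\bar q$ be the certificate of $T^0$.
The function $q^0-\bar q$ vanishes with negative slope at each $t_k^0$,
and so also vanishes between consecutive ones. It therefore has $2K-1$
zeros and is positive near $-\infty$. Hence $s_j(T^0)>p_j$. By
monotonicity and translation invariance,
$s_j(T)\ge s_j(T^0-2)=s_j(T^0)-2>p_j-2$.

(b) By Lemma~\ref{lem:zeros}(b), any $K-1$ distinct zeros determine a
unique sum with first coefficient $1$, and its $k$-th coefficient has
sign $(-1)^{k-1}$. So it suffices to treat the case in which only one
zero moves, say $z_j<\bar z_j$. The function $\bar f-f$ has at most $K-1$
terms and vanishes at the $K-2$ common zeros. These zeros are therefore
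simple, and there are no others. At $z_j$ it has the sign $(-1)^{j-1}$ of
$\bar f(z_j)$, so it is positive near $-\infty$. Thus $\bar v_k-v_k$ has
sign $(-1)^k$ for $k\ge2$, opposite to that of $v_k$ and $\bar v_k$.
\end{IEEEproof}

We now build periodic comparison functions. For a holomorphic function
$W$ and $\tau\in\{1,2\}$, define
\begin{equation}
  \cH_\tau W(X)=W(Y)-\frac{(X-Y)^2}{\tau},
  \qquad\text{where}\quad Y=X+\frac\tau2W'(Y).
  \label{eq:H}
\end{equation}
In every use, $W'$ is uniformly close to a constant on a sufficiently
wide horizontal strip. The contraction principle then defines $Y$ as a
holomorphic function of $X$ on a narrower strip, and
$(\cH_\tau W)'(X)=W'(Y)$. This is the solution by characteristics of a
complex Burgers equation. Matytsin \cite{matytsin} found that this
equation governs large Gaussian determinants. That connection motivates
the construction, but we need only the following elementary estimate.

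\begin{lemma}
\textbf{(Signs of modulated Gaussian sums)}
There are absolute constants $\eta_0>0$ and $N_0\ge2$ with the following
property. Let $B$ and $\Theta$ be holomorphic on $|\im X|<6$ and real on
$\mathbb R$, with $|B'|\le\eta_0$ and $|\Theta'-2|\le\eta_0$ on the strip.
For $N\ge N_0$ and $j\in\mathbb Z$, define real $x_j$ and $c_j$ by
\begin{equation}
  N^2\Theta(x_j/N)=j\pi,\qquad
  c_j=\frac{\sqrt\pi\,e^{N^2B(x_j/N)}}{N\Theta'(x_j/N)}.
  \label{eq:nodes}
\end{equation}
Let $X\in\mathbb R$ and $l\in\mathbb Z$.
\begin{enumerate}
\item[(a)] If $N^2\im\cH_1(B+i\Theta)(X)=l\pi$, then
$(-1)^l\sum_j(-1)^jc_j\phi(NX-x_j)>0$.
\item[(b)] If $B=0$ and $N^2\im\cH_1(2i\Theta)(X)=l\pi$, then
$(-1)^l\big(\sum_jc_j\phi(NX-x_j)-1\big)>0$.
\end{enumerate}
\label{lem:signs}
\end{lemma}

\begin{IEEEproof}
Let $\nu=1$ in (a) and $\nu=2$ in (b), and put $W=B+i\nu\Theta$. The
terms $c_j\phi(NX-x_j)$ are the values on $\pi\mathbb Z$ of a Schwartz
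function of the variable $N^2\Theta(Y)$. Poisson summation gives
\begin{equation*}
  \sum_j(-1)^{\nu j}c_j\phi(NX-x_j)=\sum_{m\equiv\nu\ (\mathrm{mod}\ 2)}J_m,
  \qquad
  J_m=\frac N{\sqrt\pi}\int_{\mathbb R}
  e^{N^2[B(Y)+im\Theta(Y)-(X-Y)^2]}\,dY.
\end{equation*}
Here $J_{-m}=\overline{J_m}$, and in case (b) we have $J_0=1$.

The function $E(Y)=W(Y)-(X-Y)^2$ has a critical point
$Y_0=X+i\nu+O(\eta_0)$, with $E(Y_0)=\cH_1W(X)$. Cauchy's estimate for
$W''$ gives $|E(Y_0+v)-E(Y_0)+v^2|\le C\eta_0v^2$ for all real $v$.
Moving the contour to the horizontal line through $Y_0$, we obtain
\begin{equation*}
  \big|J_\nu e^{-N^2\cH_1W(X)}-1\big|
  \le\frac N{\sqrt\pi}\int_{\mathbb R}
  e^{-N^2v^2}\big(e^{C\eta_0N^2v^2}-1\big)\,dv=O(\eta_0).
\end{equation*}
Also $\re\cH_1W(X)=B(X)-\nu^2+O(\eta_0)$. For small $\eta_0$, the
assumption on the phase therefore gives
\begin{equation}
  (-1)^l(J_\nu+J_{-\nu})\ge e^{N^2[B(X)-\nu^2-C\eta_0]}.
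  \label{eq:main term}
\end{equation}
For $m\ge y:=\nu+2$, integrate instead along $Y=X+v+iy$. On this line,
$\im\Theta(Y)\ge(2-\eta_0)y$ and $\re B(Y)\le B(X)+\eta_0(|v|+y)$. Hence
\begin{equation*}
  |J_m|\le2e^{N^2[B(X)+y^2-(2-\eta_0)my+C\eta_0]},
  \qquad
  \sum_{|m|\ge\nu+2}|J_m|\le Ce^{N^2[B(X)-(\nu+2)^2+C\eta_0]}.
\end{equation*}
For small $\eta_0$ and large $N_0$, this is less than the right-hand side
of \eqref{eq:main term}.
\end{IEEEproof}

The next lemma is the source of the exponential loss. Put
$\omega=\log2$ and $P=2\pi/\omega$. For a holomorphic function $W$, let
$W^*(X)=\overline{W(\bar X)}$. Below, the real and imaginary parts of $W$
are taken on the real axis and extended holomorphically, as $(W+W^*)/2$
and $(W-W^*)/(2i)$. All $O$-terms are uniform on any fixed horizontal
strip as $\varepsilon\to0$.

\begin{lemma}
\textbf{(A third-order drift)}
Let $\beta=7\omega/32$. For small $\varepsilon\ge0$ there are holomorphic
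functions $\Theta_S,\Theta_T,B$, real on $\mathbb R$ and continuous in
$\varepsilon$, such that $\Theta_S-2X$, $\Theta_T-2X$ and
$B-1+2\beta\varepsilon^3X$ are $P$-periodic and $O(\varepsilon)$, and
\begin{align}
  \im\cH_1(2i\Theta_S)&=2\Theta_T,
  \label{eq:phase1}\\
  \Theta_Z:=\im\cH_1(B+i\Theta_T)&=\Theta_S+O(\varepsilon^4).
  \label{eq:phase2}
\end{align}
The function $\Theta_Z-2X$ is also $P$-periodic.
\label{lem:drift}
\end{lemma}

\begin{IEEEproof}
If $G'=O(\varepsilon)$, substitution in \eqref{eq:H} gives
\begin{equation}
  \cH_\tau(2iX+2G)(X)=2iX-\tau+2G_\tau(X+i\tau),
  \label{eq:HG}
\end{equation}
where $G_\tau(Z)=G(Y)-\frac\tau2G'(Y)^2$ and $Y=Z+\tau G'(Y)$. By Taylor
expansion,
\begin{equation}
  G_\tau=G+\frac\tau2(G')^2+\frac{\tau^2}6\big((G')^3\big)'+O(\varepsilon^4).
  \label{eq:Gtau}
\end{equation}
For a real $P$-periodic trigonometric polynomial $F$, let
$\langle F\rangle$ be its mean, and write
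$F(X+i\tau)=\cC_\tau F+i\cS_\tau F$ on the real axis. The operator
$\cC_\tau$ multiplies the terms of frequency $k$ by $\cosh\tau k$, while
\begin{equation*}
  \cS_\tau\cos kX=-\sinh\tau k\,\sin kX,\qquad
  \cS_\tau\sin kX=\sinh\tau k\,\cos kX.
\end{equation*}
Thus $\cS_2=2\cS_1\cC_1$, and $\cS_1$ is invertible on trigonometric
polynomials of mean zero.

Let $r=\cos\omega X+\sin2\omega X$, and let $R$ be its primitive of mean
zero. Set $\Theta_S=2X+2\varepsilon R$, and define $\Theta_T$ by
\eqref{eq:phase1}. Since $\cH_1(2W)=2\cH_2W$, equations \eqref{eq:HG} and
\eqref{eq:Gtau} give
\begin{equation}
  \tfrac12\Theta_T=X+\varepsilon\,\cC_2R-\varepsilon^2\cS_2(r^2)
  +\varepsilon^3F_1+O(\varepsilon^4),
  \label{eq:exp1}
\end{equation}
where $F_1$ is a trigonometric polynomial of mean zero. We look for real
trigonometric polynomials $B_1,B_2,B_3$ and a real number $\beta$ such that
\begin{equation*}
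  U=i\Theta_S+2\big[\varepsilon B_1+\varepsilon^2B_2
  +\varepsilon^3(B_3+\beta X)\big]
\end{equation*}
satisfies $\im\cH_1U=\Theta_T+O(\varepsilon^4)$. With $g=B_1'$, the same
expansion gives
\begin{align}
  \tfrac12\im\cH_1U={}&X+\varepsilon\,(\cC_1R+\cS_1B_1)
  +\varepsilon^2\big(\cS_1B_2+\tfrac12\cS_1(g^2-r^2)+\cC_1(gr)\big)
  \nonumber\\
  &+\varepsilon^3(\cS_1B_3+\beta+F_2)+O(\varepsilon^4).
  \label{eq:exp2}
\end{align}
Here $F_2$ is the imaginary part of $(g+ir)B_2'+\frac16((g+ir)^3)'$ at
$X+i$, so $\langle F_2\rangle=\langle rB_2'\rangle$. We match
\eqref{eq:exp1} and \eqref{eq:exp2} order by order, using
\begin{equation*}
  \cosh\omega=\tfrac54,\quad\sinh\omega=\tfrac34,\quad
  \cosh2\omega=\tfrac{17}8,\quad\sinh2\omega=\tfrac{15}8,\quad
  \cosh4\omega=\tfrac{257}{32}.
\end{equation*}
At first order we take $B_1=\cS_1^{-1}(\cC_2-\cC_1)R$, so that
\begin{equation*}
  g=\tfrac76\sin\omega X-\tfrac{63}{20}\cos2\omega X.
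\end{equation*}
Up to frequencies $3\omega$ and $4\omega$, we have
$gr=-\frac{119}{120}\cos\omega X+\frac7{12}\sin2\omega X$. In particular
$\langle gr\rangle=0$, and the second-order terms agree if
\begin{equation*}
  B_2=-2\,\cC_1(r^2)-\tfrac12(g^2-r^2)-\cS_1^{-1}\cC_1(gr).
\end{equation*}
The third-order equation can be solved for $B_3$ exactly when
$\beta=-\langle rB_2'\rangle=\langle r'B_2\rangle$. Since
$r'=\omega(-\sin\omega X+2\cos2\omega X)$, only two Fourier coefficients
of $B_2$ matter:
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc|c}
 &\cC_1(r^2)&g^2-r^2&\cS_1^{-1}\cC_1(gr)&B_2\\ \hline
 \sin\omega X&5/4&107/40&-119/72&-1573/720\\
 \cos2\omega X&17/16&-85/72&-119/180&-629/720
\end{array}
\end{equation*}
Therefore
\begin{equation*}
  \beta=\frac\omega2\cdot\frac{1573-2\cdot629}{720}=\frac{7\omega}{32}.
\end{equation*}

Put $V=\cH_1U$ and $B=-\re V$. By construction,
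$B+i\Theta_T=-V^*+O(\varepsilon^4)$. With $Y$ as in \eqref{eq:H} for $U$,
we have $X=Y-V'(X)/2$ and $-U(Y)=-V(X)-(Y-X)^2$. This says that
$\cH_1(-V)=-U$, and conjugation gives $\cH_1(-V^*)=-U^*$. By Cauchy's
estimate and the contraction principle, changing $W$ by
$O(\varepsilon^4)$ changes $\cH_1W$ by $O(\varepsilon^4)$. Hence
$\cH_1(B+i\Theta_T)=-U^*+O(\varepsilon^4)$. Since $\im(-U^*)=\Theta_S$,
this proves \eqref{eq:phase2}. The periodicity claims follow from
\eqref{eq:HG}, because $G_\tau-G$ is periodic whenever $G'$ is.
\end{IEEEproof}

Lemma~\ref{lem:compare} needs finite sums with the largest possible
number of zeros. Cutting off a periodic sum would lose zeros near its
ends. We avoid this by deforming the pattern slowly into a sparse
lattice before cutting it.

\begin{lemma}
\textbf{(A nearly singular configuration)}
There are absolute constants $\Delta,c>0$ such that, for all large $K$,
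there are sources with $\Delta\le t_{k+1}-t_k\le2$ for which the samples
$s_j=s_j(T)$ give $\sigma_{\min}(\Phi)\le e^{-cK}$.
\label{lem:chain}
\end{lemma}

\begin{IEEEproof}
\emph{Periodic patterns.}
Let $C_1$ be such that $|\Theta_Z-\Theta_S|\le C_1\varepsilon^4$ on
$\mathbb R$. Fix $\varepsilon_0>0$ with $C_1\varepsilon_0\le\beta/2$. We
take it so small that, for $0\le\varepsilon\le\varepsilon_0$, all three
phases have derivative at least $1$ on $\mathbb R$, and
Lemma~\ref{lem:signs} applies to the pairs $(0,\Theta_S)$ and
$(B,\Theta_T)$. Then fix $N\ge N_0$ such that $n=2N^2P/\pi$ is an integer
and
\begin{equation}
  \gamma:=5+C_1\varepsilon_0^4N<\beta\varepsilon_0^3N.
  \label{eq:gamma}
\end{equation}
For $0\le\varepsilon\le\varepsilon_0$, let $(p_j,\ell_j)$ be the points
and coefficients \eqref{eq:nodes} for $(0,\Theta_S)$, and let $(t_j,b_j)$
be those for $(B,\Theta_T)$. Define $t_{j+1/2}$ and $\xi_j$ by
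\begin{equation*}
  N^2\Theta_T(t_{j+1/2}/N)=(j+\tfrac12)\pi,\qquad
  N^2\Theta_Z(\xi_j/N)=j\pi.
\end{equation*}
By Lemmas~\ref{lem:signs} and \ref{lem:drift}, for every $j\in\mathbb Z$,
\begin{gather}
  \sum_m\ell_m\phi(t_j-p_m)>1>\sum_m\ell_m\phi(t_{j+1/2}-p_m),
  \label{eq:P1}\\
  \sum_m(-1)^{m-j}\frac{b_m}{b_j}\,\phi(\xi_j-t_m)>0.
  \label{eq:P2}
\end{gather}
Since $t_{j+1}-t_j\le\pi/N$ and
$\xi_{j+1}-p_j\le\pi/N+C_1\varepsilon^4N$, we also have
$t_{j+1}-t_j\le2$ and
\begin{equation}
  t_j<t_{j+1/2}<t_{j+1},\qquad p_j<p_{j+1},\qquad
  \xi_j<\xi_{j+1}<p_j+\gamma-2.
  \label{eq:P3}
\end{equation}

At $\varepsilon=0$ this pattern is the lattice
\begin{equation*}
  p_j=t_j=\xi_j=jh,\qquad t_{j+1/2}=(j+\tfrac12)h,\qquad
  \ell_j=h/\sqrt\pi,\qquad b_{j+1}/b_j=1,
\end{equation*}
with $h=\pi/(2N)$. Such a lattice satisfies \eqref{eq:P1}--\eqref{eq:P3}
for every $0<h\le2$. Indeed, by Poisson summation the three sums are
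\begin{equation*}
  \sum_me^{-\pi^2m^2/h^2}>1,\qquad
  \sum_m(-1)^me^{-\pi^2m^2/h^2}<1,\qquad
  \frac{\sqrt\pi}h\sum_me^{-\pi^2(m+1/2)^2/h^2}>0.
\end{equation*}
First decrease $h$ from $2$ to $\pi/(2N)$, and then increase
$\varepsilon$ from $0$ to $\varepsilon_0$. This gives a path of patterns,
indexed by $\alpha\in[0,1]$. Their local data
\begin{equation*}
  \mathbf d_j(\alpha)=\big(t_{j+1}-t_j,\ \ t_{j+1/2}-t_j,\ \ p_j-t_j,\ \
  \xi_j-t_j,\ \ \ell_j,\ \ b_{j+1}/b_j\big)
\end{equation*}
are continuous in $\alpha$ and $n$-periodic in $j$. By compactness,
\eqref{eq:P1}--\eqref{eq:P3} hold with a uniform positive margin, and
$t_{j+1}-t_j\ge\Delta$ for some $\Delta>0$.

\emph{A finite pattern.}
For an integer $L$ and $K>4L$, put
\begin{equation*}
  \alpha_j=\min\Big\{1,\ \max\Big\{0,\ \frac{\min(j,K+1-j)}L-1\Big\}\Big\}.
\end{equation*}
Define a new pattern by $t_1=0$, $b_1=1$ and the local data
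$\mathbf d_j(\alpha_j)$. We claim that, for a large $L$ independent of
$K$, it satisfies \eqref{eq:P1}--\eqref{eq:P3} for $1\le j\le K$, with the
sums restricted to $1\le m\le K$.

In all these patterns, the $m$-th term of each sum is bounded by
$Ce^{C|m-j|-c|m-j|^2}$. It depends continuously on the local data with
indices between $j$ and $m$. Since $|\alpha_m-\alpha_j|\le|m-j|/L$, each
restricted sum differs from the same restricted sum for the periodic
pattern $\alpha_j$ by $o(1)$ as $L\to\infty$, uniformly in $j$ and $K$.
The same holds for the differences in \eqref{eq:P3}. It remains to check
the effect of the restriction on the pattern $\alpha_j$. If $\alpha_j>0$,
the omitted terms have $|m-j|>L$, and their total is $o(1)$. If
$\alpha_j=0$, the pattern is the lattice with $h=2$. Then \eqref{eq:P1}
and \eqref{eq:P2} hold with a fixed margin whichever terms with $m\ne j$
are omitted, because
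\begin{equation*}
  \frac2{\sqrt\pi}>1.1,\qquad
  \frac4{\sqrt\pi}\sum_{m\ge0}e^{-(2m+1)^2}<0.84,\qquad
  2\sum_{m\ge1}e^{-4m^2}<0.04.
\end{equation*}
This proves the claim. Fix such an $L$, and let $T=\{t_1,\dots,t_K\}$.

\emph{An almost null vector.}
By \eqref{eq:P1} and Lemma~\ref{lem:compare}(a), $s_j>p_j-2$. By
\eqref{eq:P2}, the function
$f^0=\sum_{k=1}^K(-1)^{k-1}b_k\phi(\cdot-t_k)$ has a zero in
$(\xi_j,\xi_{j+1})$ for each $j<K$. Hence
\begin{equation*}
  f(s):=e^{2\gamma s+\gamma^2}f^0(s+\gamma)
  =\sum_{k=1}^K(-1)^{k-1}b_ke^{2\gamma t_k}\phi(s-t_k)
\end{equation*}
has zeros $z_1<\dots<z_{K-1}$ with $z_j<\xi_{j+1}-\gamma<p_j-2<s_j$. Its
first coefficient is $1$. In the range where $\alpha_k=1$, increasing $k$
by $n$ multiplies $b_ke^{2\gamma t_k}$ by
\begin{equation*}
  \exp\big(-2NP(\beta\varepsilon_0^3N-\gamma)\big),
\end{equation*}
which is less than $1$ by \eqref{eq:gamma}. At most $4L$ indices lie
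outside this range, and consecutive ratios are uniformly bounded.
Therefore $b_ke^{2\gamma t_k}\le Ce^{-ck}$.

Let $\bar f=\sum_k\bar v_k\phi(\cdot-t_k)$ vanish at $s_1,\dots,s_{K-1}$,
with $\bar v_1=1$. Lemma~\ref{lem:compare}(b) gives
$|\bar v_k|\le Ce^{-ck}$. By Lemma~\ref{lem:quad}, the certificate of $T$
is regular, with parameters depending only on $\Delta$. Since $M=K$,
Lemma~\ref{lem:match} gives $|s_k-t_k|\le D$, so
$s_K-t_k\ge(K-k)\Delta-D$. Splitting the sum at $k=K/2$, we find for large
$K$ that
\begin{equation*}
  \sigma_{\min}(\Phi)\le\|\Phi\bar v\|_2=|\bar f(s_K)|
  \le C\sum_{k=1}^Ke^{-ck}\phi(s_K-t_k)\le e^{-c'K},
\end{equation*}
with an absolute constant $c'>0$.
\end{IEEEproof}

We can now finish the proof of Theorem~\ref{thm:lower}. The sources and
samples of Lemma~\ref{lem:chain}, together with their unit
neighbourhoods, lie in an interval of length $2K+2D+2<3K$ for large $K$.
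After translation and scaling by $\sigma\le1/(3K)$, they lie in $(0,1)$.
Parts (i) and (iii), and the bounds in (ii), follow from
Lemmas~\ref{lem:match}, \ref{lem:quad} and \ref{lem:chain}.

For uniqueness, note that $\Phi$ is invertible. Since
$\mathbf y^T\lambda=\sum_ka_kq_\lambda(t_k)$, every dual solution has
$\Phi^T\lambda=(1,\dots,1)^T$, and so equals $\lambda^*$. Every primal
feasible measure $\hat x$ has mass at least
$\int q\,d\hat x=\sum_ka_k$. Equality forces $\hat x$ to be supported on
$T$, and then $\hat x=x$.

To prove (iv), we continue in units of $\sigma$. Choose a unit vector
$u$ with $\|\Phi^Tu\|_2=\sigma_{\min}(\Phi)$. Then $|q_u(t_k)|\le e^{-cK}$
for all $k$, while $\|u\|_\infty\ge K^{-1/2}$. For large $K$,
\eqref{eq:hermite} therefore gives
\begin{equation}
  \sum_kq_u'(t_k)^2\ge c/K.
  \label{eq:slope u}
\end{equation}
The samples are separated, so $\|u\|_{\loc}\le C$. Thus
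Theorem~\ref{thm:upper} applies to $\lambda=\lambda^*+\eta u$ for
$0<\eta\le c$, and gives the bound on the locations. We have
$q_\lambda'(\tilde t_k)=0$, $q_\lambda'(t_k)=\eta q_u'(t_k)$ and
$|q_\lambda''|\le C$, so
\begin{equation*}
  |\tilde t_k-t_k|\ge c\eta\,|q_u'(t_k)|.
\end{equation*}
Combining this with $q_\lambda(\tilde t_k)\ge q_\lambda(t_k)$ and
\eqref{eq:growth}, we get
\begin{equation}
  q_u(\tilde t_k)-q_u(t_k)\ge\frac{1-q(\tilde t_k)}\eta
  \ge c\eta\,q_u'(t_k)^2.
  \label{eq:gain}
\end{equation}
The matrix $\tilde\Phi$ is square and invertible, so
$\tilde\Phi\tilde{\mathbf a}=\Phi\mathbf a$. Suppose that
$\|\tilde{\mathbf a}-\mathbf a\|_2<a_{\min}/2$. Then
$\tilde a_k\ge a_{\min}/2$ for all $k$, and \eqref{eq:slope u} and
\eqref{eq:gain} give
\begin{align*}
  \sigma_{\min}(\Phi)\,\|\tilde{\mathbf a}-\mathbf a\|_2
  &\ge u^T\Phi(\mathbf a-\tilde{\mathbf a})
  =u^T(\tilde\Phi-\Phi)\tilde{\mathbf a}\\
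  &=\sum_k\tilde a_k\big(q_u(\tilde t_k)-q_u(t_k)\big)
  \ge c\,a_{\min}\,\eta/K.
\end{align*}
Together with (iii), this proves (iv), after decreasing $c$ and
increasing $K_0$.

\section{Conclusion}

A certificate with locally bounded coefficients and curvature bounded
away from zero controls the source locations uniformly in $K$. We have
shown that it controls the weights only up to a factor $e^{\Theta(K)}$ in
the worst case. For regular certificates, the factor
$e^{4/\sigma^2}/\sigma_{\min}(\Phi)$ in \eqref{eq:old} can thus be
lowered to $e^{C/\sigma}$, but not in general to $e^{o(1/\sigma)}$. A
subexponential guarantee needs more information, such as the separation
and sampling conditions of \cite{bernstein}.

We have not determined how the constant in the exponent depends on
$\kappa$, nor the largest separation of the sources at which the loss can
occur.

\end{document}
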